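# Learning Permutation Groups via Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arvind and Vinodchandran proved that permutation groups are exactly learnable in polynomial time with an LWPP-assistant. The later method of Arvind and Kurur improves LWPP to SPP. We give a short proof of the stronger bound from first principles. The assistant guesses a short decreasing sequence of permutations and accepts or rejects according to the parity of its length. All unwanted sequences cancel in pairs, by appending or deleting the least element of a coset. The proof needs no permutation group algorithm and no closure or lowness theorem for counting classes, and the learner is nonadaptive. The corresponding theorem for linear spaces follows as a special case.

## 1 Introduction

In Angluin's model of exact learning [1], a learner identifies an unknown concept by questioning a teacher. Arvind and Vinodchandran [3] refined this model by placing a *teaching assistant* between the two, and they measured the difficulty of a concept class by the power that the assistant needs. Their main theorem [3, Theorem 5.4] says that the class SYM of permutation groups is polynomial-time learnable with an LWPP-assistant. By a separate argument they showed that an SPP-assistant suffices for linear spaces [3, Theorem 6.3], and they asked whether it also suffices for SYM.

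The difficulty is that the witnesses for a natural query form a coset of unknown size, while the assistant must produce a prescribed *gap* between its numbers of accepting and rejecting paths. The proof in [3] compensates for the unknown size. It uses three nested machines, which guess transversals for a stabilizer chain, cancel the incomplete guesses, and correct for both the order of the group and the number of complete guesses.

The closest earlier work, and the simplest earlier proof that we know, is due to Arvind and Kurur [2]. They showed that generators for a permutation group given by a membership test can be computed in $\mathrm{FP}^{\mathrm{SPP}}$. Their argument carries over to teaching assistants, so the SPP bound should be credited to them. It has three ingredients:

1. an algorithm, based on strong generating sets, for the least element of a coset of a known subgroup;
2. an adaptive search up the stabilizer chain, in which the generators already found are used to make the witnesses for the next queries unique;
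3. a theorem of Köbler, Schöning and Torán [8] that replaces an NP oracle by an SPP oracle when every query actually asked has at most one witness.

### Summary of results

We give a proof of the SPP bound, and hence of the LWPP bound, that uses none of these ingredients. We neither compute the number of witnesses nor make them unique. Instead, we write the indicator of the least element of a coset as an alternating sum over short sequences (Lemma 4.3). This sum is directly the gap of a nondeterministic machine. It requires no prior knowledge of any subgroup, so the learner can ask all its questions at once and read off a generator set.

Several ideas that we use are old. The generator set is that of Sims [10], and least coset elements are central to [2]. Observation (1) below is familiar from the work of Jerrum [7] and from Puget's symmetry-breaking constraints [9]. Cancellation by inserting or deleting an extreme element is the device behind Whitney's broken circuit theorem [11] and its generalizations [4, 5]. The new step, to our knowledge, is Definition 4.2, which makes the sequences polynomially short while preserving the cancellation.

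Sections 2 and 3 fix the notation and recall the model. Section 4 contains the whole proof of the main theorem, and Section 5 deduces the result for linear spaces.

## 2 Notation and preliminary definitions

Let $[n]=\{1,\ldots,n\}$, and let $S_n$ be the group of permutations of $[n]$, with identity $e$ and product $(xh)(a)=x(h(a))$. We write $\langle S\rangle$ for the subgroup generated by $S$. For permutations, $x<y$ means that $(x(1),\ldots,x(n))$ lexicographically precedes $(y(1),\ldots,y(n))$. Thus $e$ is the least permutation.

The *gap* of a nondeterministic computation is its number of accepting paths minus its number of rejecting paths [6].

We consider two representation classes. With parameter $n$, the concepts of SYM are the subgroups of $S_n$, and a subgroup is represented by any list of generators. For a fixed prime $p$, the concepts of $\mathrm{LS}(p)$ are the subspaces of $F_p^n$, and a subspace is represented by any spanning list. A permutation or vector is encoded by listing its entries, so that it has exactly one encoding, of a fixed length polynomial in $n$.

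## 3 Definition of the teaching-assistant model

We recall the model of [3]. Let $\mathcal P$ be a representation class. A tuple $\langle n,l,w,c\rangle$, where $w$ is a string, is *valid* if $c$ is a concept of $\mathcal P$ with parameter $n$ that has a representation of length at most $l$. A *teaching assistant* is a set $L$ of valid tuples.

**Definition 3.1** $L$ is an *SPP-assistant* if some polynomial-time nondeterministic oracle machine has the following property. For every valid tuple $\langle n,l,w,c\rangle$, its gap on input $\langle 0^n,0^l,w\rangle$ with oracle $c$ is $1$ if the tuple is in $L$, and $0$ otherwise. An *LWPP-assistant* is defined in the same way, with a polynomial-time computable value $f(n)$ in place of $1$.

Taking $f=1$ shows that every SPP-assistant is an LWPP-assistant.

**Definition 3.2** $\mathcal P$ is *FP-learnable with* $L$ if some deterministic polynomial-time learner, on input $\langle 0^n,0^l\rangle$, outputs a representation of the target concept $c$ whenever $c$ has parameter $n$ and a representation of length at most $l$. The learner's only access to $c$ is to submit strings $w$ and be told whether $\langle n,l,w,c\rangle\in L$.

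Our machines ignore $l$, so we omit it from now on.

## 4 Learning permutation groups

In this section we prove the main theorem. We begin with an observation about the lexicographic order.

The *type* of a permutation $h\ne e$ is the pair $(i,j)$, where $i$ is the first point moved by $h$ and $j=h(i)$. Since $i<j$, there are $\binom n2$ types. Say that $h$ *lowers* $x$ if $xh<x$. If $h$ has type $(i,j)$, then $xh$ and $x$ first differ at $i$, where their values are $x(j)$ and $x(i)$ respectively. Hence

$$h\text{ lowers }x\iff x(j)<x(i). \tag{1}$$

In particular, *permutations of the same type lower the same elements.*

**Lemma 4.1** *Let $G$ be a subgroup of $S_n$. If $S\subseteq G$ contains an element of every type that occurs in $G$, then $\langle S\rangle=G$.*

*Proof.* Suppose not, and let $g$ be the least element of $G\setminus\langle S\rangle$. Since $e<g$, the element $g^{-1}$ lowers $g$. By (1), so does some $s\in S$. Then $gs\in\langle S\rangle$ by the choice of $g$, and so $g\in\langle S\rangle$, a contradiction. ∎

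We next show how to recognize the least element of a coset $X$. The idea is as follows. If $x\in X$ has $r$ elements of $X$ below it, then the sum of $(-1)^k$ over all sequences $x=x_0>\cdots>x_k$ in $X$ is $\sum_k(-1)^k\binom rk$. This is $1$ if $r=0$ and $0$ otherwise. These sequences can be too long to guess, so we keep only those in which a step, once taken, never leads downward again.

**Definition 4.2** The *steps* of a sequence of permutations $x_0>x_1>\cdots>x_k$, where $k\ge0$, are $h_s=x_{s-1}^{-1}x_s$ for $1\le s\le k$. The sequence is *admissible* if $h_s$ does not lower $x_t$ whenever $1\le s\le t\le k$.

**Lemma 4.3**

1. *An admissible sequence has at most $\binom n2$ steps.*
2. *Let $X$ be a left coset of a subgroup $H$ of $S_n$, and let $x\in X$. The sum of $(-1)^k$ over the admissible sequences $x=x_0>\cdots>x_k$ in $X$ is $1$ if $x=\min X$, and $0$ otherwise.*

*Proof.* For part 1, let $s<t$. The step $h_t$ lowers $x_{t-1}$, since it takes it to $x_t$. The step $h_s$ does not lower $x_{t-1}$, by admissibility. So by (1) the steps have distinct types.

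For part 2, let $m=\min X$. If $x=m$, the only sequence is $(m)$, and the sum is $1$.

Suppose $x\ne m$. Take an admissible sequence in $X$ that starts at $x$ and does not end at $m$, and append $m$. The result is decreasing, and the only new requirement is that none of its steps lowers $m$. This holds because every step lies in $H$ and $mH=X$. Conversely, an admissible sequence in $X$ from $x$ to $m$ has at least two terms, and deleting the last leaves an admissible sequence that does not end at $m$. These two operations are mutually inverse and change the parity of $k$. Hence the sum is $0$. ∎

**Theorem 4.4** SYM *is* FP*-learnable with an* SPP*-assistant, and hence with an* LWPP*-assistant. The learner makes at most $n^4$ queries, and they are nonadaptive.*

*Proof.* Let $G$ be the target group. For $1\le i<j\le n$, let $G_{ij}$ be the set of elements of $G$ of type $(i,j)$. If $g\in G_{ij}$, then $G_{ij}$ consists of the elements of $G$ that agree with $g$ on $[i]$. It is therefore the left coset $gH$, where $H$ is the subgroup of $G$ fixing each point of $[i]$. Define the assistant

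$$L=\{\langle n,(i,j,a,b),G\rangle \mid G_{ij}\neq\emptyset\text{ and its least element maps }a\text{ to }b\}.$$

**Claim 4.4.1** *$L$ is an* SPP*-assistant.*

*Proof.* Consider the following machine with oracle $G$. Each possible guess is made on exactly one path, and a malformed query is sent directly to line 4.

Description of $M(0^n,(i,j,a,b))$

1. Guess $k$ with $0\le k\le\binom n2$, and strings $x_0,\ldots,x_k$ of the length used to encode elements of $S_n$
2. **if** they encode an admissible sequence in $G_{ij}$ with $x_0(a)=b$
3. &emsp;**then** accept if $k$ is even, and reject if $k$ is odd
4. &emsp;**else** create one accepting and one rejecting path

Line 2 takes $k+1$ membership queries, $k+1$ inspections of types, and polynomially many products, inverses and comparisons of permutations. So $M$ runs in polynomial time.

Line 4 contributes nothing to the gap. By part 1 of Lemma 4.3, the bound on $k$ excludes no admissible sequence. The gap is therefore the sum of $(-1)^k$ over all admissible sequences in $G_{ij}$ with $x_0(a)=b$. If $G_{ij}$ is empty, this sum is $0$. Otherwise, group its terms by $x_0$. By part 2 of Lemma 4.3, the gap is $1$ if $\min G_{ij}$ maps $a$ to $b$, and $0$ if it does not. ∎

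**Claim 4.4.2** SYM *is* FP*-learnable with $L$.*

*Proof.* The learner is as follows.

LEARN-GROUP$(0^n)$

1. Ask all queries $(i,j,a,b)$ with $1\le i<j\le n$ and $a,b\in[n]$
2. **for** each pair $(i,j)$ that received some answer 'Yes'
3. &emsp;**do** for each $a$, let $m_{ij}(a)$ be the unique $b$ such that $(i,j,a,b)$ received 'Yes'
4. **output** $e$ and all the $m_{ij}$

By the definition of $L$, the $m_{ij}$ are the least elements of the nonempty sets $G_{ij}$. By Lemma 4.1, the output generates $G$. This proves the claim and the theorem. ∎

*Remark.* Summing part 2 of Lemma 4.3 over $x$ shows that the signed count of all admissible sequences in $X$ is $1$ when $X$ is a coset. It is of course $0$ when $X$ is empty. The isomorphisms between two graphs on $[n]$ form a coset or the empty set, with a polynomial-time membership test. So the lemma also proves directly the theorem of [2] that Graph Isomorphism is in SPP.

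## 5 Learning linear spaces

In this section we recover [3, Theorem 6.3] by viewing vectors as permutations.

**Corollary 5.1** *For each prime $p$, the class* $\mathrm{LS}(p)$ *is* FP*-learnable with an* SPP*-assistant.*

*Proof.* Identify $[n]\times F_p$ with $[pn]$. For $v\in F_p^n$, let $\varphi(v)$ be the permutation $(r,a)\mapsto(r,a+v[r])$. Then $\varphi$ is an injective homomorphism from the additive group of $F_p^n$ to $S_{pn}$. Given a permutation $g$, we can read the only possible preimage $v$ from the values $g(r,0)$ and check whether $g=\varphi(v)$. So, for a target subspace $V$, membership in $\varphi(V)$ is decidable in polynomial time with at most one query to $V$.

Define $L'=\{\langle n,w,V\rangle\mid\langle pn,w,\varphi(V)\rangle\in L\}$. Running $M$ with this membership test shows that $L'$ is an SPP-assistant. With its help, LEARN-GROUP$(0^{pn})$ finds generators of $\varphi(V)$. The learner outputs their preimages, which span $V$. ∎

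## 6 Conclusions

We have derived the learnability theorems of [3] for permutation groups and linear spaces, both with SPP-assistants, from a single cancellation identity. It rests on two facts. Permutations have only $\binom n2$ types, which keeps admissible sequences short. No step within a coset lowers its least element, which lets the unwanted sequences cancel in pairs.
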